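# Scaling up Lock-free Stochastic Gradient Descent when Over-writing Depends on the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In lock-free stochastic gradient descent (SGD), threads update shared parameters with plain loads and stores, so some updates are over-written. Which updates are lost depends on how long their samples took to process. Existing rates for lock-free SGD either exclude over-writing or assume that it is independent of the samples. We remove both restrictions, in a model where the computation time is bounded but may depend arbitrarily on the sample. We prove that Hogwild! attains the $O(1/\sqrt T)$ rate of serial SGD on smooth non-convex sums, where $T$ counts all samples, including the lost ones. So does distributed and parallel SGD (DPSGD) when its threads are forked only once. The speed-up is linear up to order $\sqrt T$ threads in total and $\sqrt T/\log^2T$ per machine, provided memory contention stays below an absolute constant. The proof reverses time and needs no mixing assumption. We also show that the original DPSGD, which forks its threads in every round, can converge to a non-stationary point for every number of local steps.

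## 1 Introduction

Many learning tasks, from variational inference to the training of neural networks, take the form

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),$$

with smooth non-convex $f_i$. On a multi-core machine, the simplest way to scale up SGD is Hogwild! (Recht et al., 2011), in which every thread runs SGD on one shared vector without locks. Mohamad et al. (2022) combined this with asynchronous distribution across machines in their algorithm DPSGD.

Without atomic operations, one thread's store can erase another's update. Following Zhao et al. (2017), the analysis of DPSGD describes these losses by random diagonal matrices. It assumes that they have a fixed positive definite mean and are independent of the samples. Mohamad et al. point out that this independence is doubtful, because some samples are processed faster than others. Their own application to topic models is an example, since long documents take longer. If losses favour some samples, the algorithm optimises a re-weighted objective, and a smaller learning rate does not help.

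We determine whether this happens. We describe the timing of each thread and derive the losses from the resulting loads and stores.

1. If the threads keep running, over-writing leaves no lasting bias. The serial rate and the linear speed-up hold up to about $\sqrt T$ threads (Theorem 1 and Corollary 1).
2. If the threads are restarted in every round, the bias can persist. The same is true if the sample affects the time spent *after* the write (Theorem 2).

The positive result rests on a symmetry. Whether a store survives is decided by the stores that come after it. Permuting the first $l$ samples of a thread changes neither the time of its $l$-th store nor any later store. Seen from the future, that store therefore carries a uniformly chosen one of those $l$ samples, whether or not it is lost. The difficulty is that the iterate is a function of the past, and in a non-convex problem it may encode the timing of every thread. We overcome this by bounding the bias for all noise functions at once.

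Section 2 reviews related work. Section 3 gives the algorithm and the convergence theorem, and Section 4 gives the counter-examples. Section 5 concludes. The proofs follow the references.

## 2 Related work

### 2.1 Theoretical aspects

Suppose that updates are never lost and delays are independent of the data. Then asynchronous SGD has linear speed-up with up to order $\sqrt T$ workers (Lian et al., 2015; Stich and Karimireddy, 2020; Mishchenko et al., 2022).

Mania et al. (2017) and Leblond et al. (2018) showed that sample-dependent running times invalidate the usual unbiasedness argument. They repaired it for strongly convex problems by relabelling the iterates, and the repair requires atomic writes. Alistarh et al. (2018) allow an adversarial scheduler, also with atomic writes.

For non-convex problems with data-dependent delays and no lost updates, the best bounds we know contain a term of order $(P/T)^{2/3}$ for $P$ workers (Mishchenko et al., 2022; Dahan et al., 2026). They give linear speed-up for $P=O(T^{1/4})$. Those bounds cover arbitrary schedules. We use a stochastic timing model and the smoothness of each $f_i$.

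The closest results that allow over-writing are those of Zhao and Li (2016), Zhao et al. (2017) and Mohamad et al. (2022). They assume the independence discussed above. We borrow their synthetic sequence.

Several tools are also borrowed. Analysing SGD over windows of dependent samples follows Lu et al. (2022) and Koloskova et al. (2024). The reverse martingale of an exchangeable sequence and the Rademacher–Menshov dyadic argument are classical. Lemma 4 is a standard consequence of the decomposition in Efron and Stein (1981).

### 2.2 Implementation aspects

Hsieh et al. (2015) studied dual coordinate descent without atomic writes and interpreted its output as the solution of a perturbed problem. Chatterjee et al. (2022) combine continuously running lock-free processes with averaging across machines. The actor-critic worker of Mohamad et al. also forks its threads only once, unlike the DPSGD worker that they analyse. Our results show that this difference matters. Bias caused by completion times was studied earlier in parallel simulation (Glynn and Heidelberger, 1991).

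## 3 The persistent DPSGD algorithm and its properties

**Table 1. List of symbols.**

| Symbol | Description |
|---|---|
| $Q,\ p,\ P=Qp$ | Workers, threads per worker, and threads in total |
| $m,\ [x]_b$ | Number of coordinate blocks, and block $b$ of $x$ |
| $i_e,\ a_e,\ \pi_e$ | Sample, computation time and write pattern of iteration $e$ |
| $w_0,\ w,\ W$ | Lower bound on $a_e$, mean duration of an iteration, and upper bound on that duration |
| $\kappa$ | The ratio $W/w_0$ |
| $\delta$ | Largest time between a load and its store |
| $\Gamma$ | Communication lag |
| $u^q(t)$ | Content of the current buffer of worker $q$ at time $t$ |

### 3.1 Overview of the algorithm

The coordinates are partitioned into $m$ blocks. Each worker divides time into *epochs*.

**Algorithm 1 (master).** Set $v=x_0$. Add to $v$ every vector pushed by a worker.

**Algorithm 2 (worker).**

1. At the start of each epoch, pull $v$ into a new buffer and make that buffer current.
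2. At time $W$ after an epoch ends, push the difference between its buffer and the value pulled for it.
3. Fork $p$ threads once, at time $0$. Each waits for an independent time, uniform on $[0,W]$, and then repeats:
   - *Computation phase.* Draw $i$, read $\hat u$, and compute $g=\nabla f_i(\hat u)$.
   - *Write phase.* Select the current buffer. For each block $b$, load it, subtract $\eta[g]_b$, and store the result.

Hogwild! is the case of one worker with one infinite epoch.

The computation phase of iteration $e$ lasts $a_e$ and ends at time $\tau_e$. The pattern $\pi_e$ specifies the length $|\pi_e|$ of the write phase and the load and store times within it.

With singleton blocks, the pattern can access the coordinates in any order. The case $m=1$ covers the usual loop through the vector, in which each coordinate is loaded and stored at a fixed offset from the first. Setting the clock of each coordinate back by its offset makes these accesses simultaneous, and the reads still satisfy Assumption 4 below. So $m=1$ does not require atomic access to the vector.

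### 3.2 Synthetic process

We use the timing bounds of Assumption 3 below and suppose that $\delta\le h:=w_0/(32p)$. Events of different threads almost surely occur at different times.

Fix a worker and a block. The *parent* of a store is the last store to the same buffer before its load. The *chain* of a buffer at time $t$ consists of its last store up to $t$ and all ancestors of that store. The block then holds its pulled value minus $\eta$ times the sum of the gradients on the chain.

A *cluster* is a maximal run of the worker's stores to the block in which consecutive stores are at most $h$ apart. It contains at most one store of each thread. Otherwise a closest repeated pair would be at most $ph<w_0$ apart.

Since $\delta\le h$, the last store of a cluster to a buffer is an ancestor of all later stores to that buffer. We say that a store *survives*, and write $S_{e,b}=1$, if it is on the chain of its buffer when its cluster ends. Otherwise $S_{e,b}=0$. We use three facts.

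- **(S1)** The chain at time $t$ is the set of surviving stores to that buffer up to $t$, except within the cluster, if any, that is unfinished at $t$.
- **(S2)** Survival is determined by the time and buffer of the store, and by the times, loads and buffers of later stores. To see this, trace parents backwards from the end of the cluster.
- **(S3)** Stores on a chain are more than $\delta/2$ apart. Every store at time $s$ has a surviving store to the same buffer in $[s,s+\delta]$. Indeed, if it is lost, the next surviving store made its load before $s$.

The *synthetic sequence* collects the surviving stores of all workers:

$$[y(t)]_b=[x_0]_b-\eta\sum_{e\text{ stores }b\text{ by time }t}S_{e,b}\,[g_e]_b .$$

### 3.3 Convergence analysis

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, and $\Delta=f(x_0)-\inf f<\infty$.

**Assumption 2.** For every $x$ and $b$, $\frac1n\sum_i\|[\nabla f_i(x)-\nabla f(x)]_b\|^4\le\sigma_b^4$. We put $\sigma^2=\sum_b\sigma_b^2$.

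**Assumption 3.** The triples $(i_e,a_e,\pi_e)$ are i.i.d. over iterations and threads, and independent of the initial waits. The index $i_e$ is uniform, and *the joint law of $(i_e,a_e)$ is otherwise arbitrary*. The pattern $\pi_e$ is independent of this pair. Moreover $a_e\ge w_0$ and $a_e+|\pi_e|\le W$, and each store follows its load by a time in $[\delta/2,\delta]$.

**Assumption 4.** Each coordinate of $\hat u_e$ is a value held by that coordinate of $u^q$ at some non-negative time in $[\tau_e-W,\tau_e]$. These times may be any function of the waits and of the triples of iterations begun by $\tau_e$.

**Assumption 5.** The communication schedule is deterministic. Epochs have lengths in $[W,\Gamma]$, and a pull at time $t$ includes the pushes of all epochs begun before $t-\Gamma$. For Hogwild! this assumption is dropped and $\Gamma=0$.

Run the algorithm for time $t_*$, and let $T=Pt_*/w$ be the nominal number of samples. The output is $\bar u=u^q(t)$, with the worker $q$ and the time $t\in[0,t_*]$ chosen uniformly. Put

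$$D_*=\frac{P(W+\Gamma)}{w}+p\kappa^2\log^2(2p\kappa).$$

**Theorem 1.** *There are absolute constants $\gamma,c_1,C>0$ with the following property. Suppose that Assumptions 1–5 hold, that $32p\delta\le w_0$, and that $\gamma/(LT)\le\eta\le\gamma/(10LD_*)$. Then*

$$\big(\mathbb E\|\nabla f(\bar u)\|\big)^2\le C\chi\left(\frac{\Delta}{\eta T}+L\eta\sigma^2+\frac{\sigma^2P}{T}\right),\qquad \chi=1+P\min\{1,me^{-c_1P}\}.$$

The factor $\chi$ is bounded by an absolute constant if $m=1$ or $P\ge 2c_1^{-1}\log m$. It is always $O(\log 2m)$.

**Corollary 1.** *If $T\ge10D_*$, a suitable constant learning rate gives*

$$\big(\mathbb E\|\nabla f(\bar u)\|\big)^2\le C'\chi\left(\sigma\sqrt{\frac{L\Delta}{T}}+\frac{L\Delta D_*+\sigma^2P}{T}\right)$$

*for an absolute constant $C'$.*

### 3.4 Discussion

For $m=1$, the leading term has the form of the serial SGD bound (Ghadimi and Lan, 2013). It does not involve the dimension, the delays or the law of the running times.

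Let $B=1+\Gamma/w$, which plays the role of the number of local steps. For fixed $L,\Delta,\sigma,\kappa$, the leading term dominates when

$$QpB=O(\sqrt T)\qquad\text{and}\qquad p\log^2p=O(\sqrt T).$$

The limit on cores per machine is thus of square-root order up to logarithms, whereas that of Mohamad et al. is of fourth-root order.

The condition $32p\delta\le w_0$ permits a constant fraction of the stores to be lost. It allows order $d$ threads when an iteration makes at least $d$ memory accesses and $\delta$ is the time of a few accesses. By (S3), the long-run surviving fraction in Hogwild! is $O(w/(p\delta))$. Up to a factor $O(w/w_0)$, the condition is therefore necessary for a constant fraction to survive.

Some spread in the starting times is also necessary. With constant durations and a simultaneous start, only one store in $p$ survives.

## 4 Counter-examples

We now show that neither the persistence of the threads nor the independence of the write pattern can be dropped. Take $d=1$, $n=3$ and

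$$f_i(x)=\sqrt{1+x^2}+\psi(i)x,\qquad \psi=(-\tfrac13,-\tfrac13,\tfrac23).$$

Samples 1 and 2 have computation time $1$, and sample 3 has computation time $2$. There is one worker with two threads. Each thread reads at the start of an iteration, loads at the start of the write phase, and stores $\delta\le1/64$ later. The gradients and the delays are bounded.

**Theorem 2.** *In each case below there is $g_*\ne0$ such that*

$$\frac1K\sum_{k<K}\mathbb E\big(f'(v_k)-g_*\big)^2\to0$$

*whenever $\rho\le1$, $\eta\to0$ and $\rho\eta K\to\infty$.*

*(a) Original DPSGD. Write phases last $1$. In round $k$, both threads are forked on a copy $u$ of $v_k$. They wait for independent times with any fixed bounded density on $[0,3]$, and perform $B$ iterations each. Then $v_{k+1}=v_k+\rho(u-v_k)$. Here $B\ge1$ is arbitrary, and $\delta$ is sufficiently small given $B$ and the density.*

*(b) Sample-dependent write phase. Hogwild! is run with write phases of length $3-a_e$, and $\rho=1$. We condition on the initial waits differing by less than $\delta$, which has positive probability. Here $v_k$ is the memory content at time $3k$ after the earlier start.*

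The learning rates $\rho=\eta\propto K^{-1/4}$ of Mohamad et al. satisfy these conditions. Their convergence conclusion therefore fails without their assumptions on over-writing, even though the objective here is convex.

## 5 Conclusion

Lock-free SGD tolerates over-writing that depends on the data, provided the sample affects only the time before the write and the threads keep running. It then retains the serial rate up to about $\sqrt T$ threads.

The model has limits. It treats identical threads whose timings do not affect one another and do not depend on the parameters. It excludes sparse writes whose pattern depends on the sample. Theorem 2(b) shows that any extension to sample-dependent patterns needs a further hypothesis.

## 6 Proofs

The symbol $\lesssim$ hides an absolute constant that does not depend on $\gamma$. Put

$$N=\frac{\gamma}{L\eta},\qquad r=\frac NP,\qquad H=rw,\qquad t_k=kH,\qquad J_k=(t_k,t_{k+1}].$$

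We call $J_k$ a *window*. The conditions on $\eta$ give

$$H\ge10(W+\Gamma),\qquad p\kappa^2\log^2(2p\kappa)\le N\le T.\tag{1}$$

The *timeline* $X_j$ of thread $j$ consists of its wait and its triples. The timelines are independent and determine every $S_{e,b}$. Let $\mathcal A_t$ be generated by the waits and the triples of iterations begun by time $t$. Then $u^q(t)$ is $\mathcal A_t$-measurable. Clusters last less than $W$, so $y(t)$ is $\mathcal A_{t+W}$-measurable.

Put $\mathcal F_k=\mathcal A_{t_k-W}$, and call an iteration *fresh* if it begins after $t_k-W$. Given $\mathcal F_k$, the fresh triples are i.i.d. with their original law. Every store in $J_k$ belongs to a fresh iteration. Define

$$z_k=y(t_{k-2}),\qquad \varphi_{k,b}(i)=[\nabla f_i(z_k)-\nabla f(z_k)]_b,$$

where $y(t)=x_0$ for $t\le0$. Both are $\mathcal F_k$-measurable.

### 6.1 Timing and clusters

Let $\Sigma_l$ be a sum of $l$ independent iteration durations. Let $\lambda(t)$ be the intensity of the starting times of one thread's iterations.

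**Lemma 1.**

*(a) $\lambda\le2/w$, and the same bound holds for the intensity of the thread's stores to a block.*

*(b) For $x\ge W$, $\Pr(\Sigma_l\le3x)\le e^{3-lw/(2x)}$.*

*(c) $\int\operatorname{Var}_a\lambda(t-a)\,dt\le4/w$, where $a$ is a computation time.*

*Proof.* (a) By the renewal property and Wald's identity,

$$W\lambda(t)=\mathbb E\#\{l\ge0:\Sigma_l\in[t-W,t]\}\le\mathbb E\#\{l\ge0:\Sigma_l\le W\}\le2W/w.$$

The store intensity is an average of shifts of $\lambda$.

(b) Apply Markov's inequality to $e^{-\Sigma_l/x}$, using $\mathbb Ee^{-\Sigma_1/x}\le1-w/(2x)$.

(c) Let $\lambda_0$ be the density of the wait, and put $\tilde\lambda(t)=\mathbb E\lambda(t-a)$. The renewal equation is $\lambda(t)-\lambda_0(t)=\mathbb E\tilde\lambda(t-|\pi|)$. For integrals over $(-\infty,x]$, shifting and Jensen's inequality give

$$\int\mathbb E\lambda(t-a)^2\,dt\le\int\lambda^2,\qquad \int\tilde\lambda^2\ge\int(\lambda-\lambda_0)^2.$$

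The integral of the variance is thus at most $2\int\lambda\lambda_0\le4/w$. Let $x\to\infty$. ∎

**Lemma 2.** *Condition on $X_j$, and fix a store of thread $j$. Let $Y$ be the size of its cluster.*

*(a) $\Pr(Y>l)\le2^{-l}$ for all $l\ge0$.*

*(b) Let $(X_{j'},X'_{j'})$, $j'\ne j$, be pairs that are independent of each other and of $X_j$, with each member distributed as a timeline. Let $Y'$ count the $j'$ for which replacing $X_{j'}$ alone by $X'_{j'}$ changes the survival of the store. Then $\mathbb EY'^2\lesssim1$.*

*Proof.* (a) If $Y>l$, then $l$ other threads of the worker store within distance $lh$. By Lemma 1(a), each does so with probability at most $4lh/w\le l/(8p)$. Hence $\Pr(Y>l)\le\binom pl\big(\frac l{8p}\big)^l\le(e/8)^l$.

(b) Suppose $Y=l$. A replacement leaves the cluster unchanged unless thread $j'$ belongs to it, or $X'_{j'}$ has a store on the same worker within distance $lh$. The number $Y_l$ of threads of the second kind is a sum of independent indicators with mean at most $l/8$. Therefore $\mathbb E(l+Y_l)^4\lesssim l^4$. By Cauchy–Schwarz, $\mathbb EY'^2\lesssim\sum_l l^2\Pr(Y=l)^{1/2}\lesssim1$. ∎

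### 6.2 The surviving noise

Fix $k$ and $b$, and write $\varphi=\varphi_{k,b}$. Number the fresh iterations of thread $j$ by $l=1,2,\dots$. Iteration $l$ can store in $J_k$ only on the event $E_l$ that the preceding $l-1$ fresh durations sum to at most $3H$. By Lemma 1(b),

$$\Pr(E_l\mid\mathcal F_k)\lesssim e^{-l/(2r)}.\tag{2}$$

Let $\mathbb E_j$ integrate out $X_j$, and let $\mathbb E_j^+$ integrate out only its fresh triples. Let $\mathcal H$ be the space of real mean-zero functions on $\{1,\dots,n\}$, with $\langle\psi,\psi'\rangle=\frac1n\sum_i\psi(i)\psi'(i)$.

Let $\mathcal B_l$ be generated by:

- $\mathcal F_k$, the other timelines, and any replacements for those timelines;
- all patterns of thread $j$;
- the *multiset* of its first $l$ fresh pairs $(i,a)$, and the sequence of its later pairs.

These σ-fields decrease in $l$. The store times and buffers of iterations $l,l+1,\dots$ are $\mathcal B_l$-measurable. By (S2), so is the survival of store $l$.

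**Lemma 3.** *Let $\alpha_l$ be finitely many bounded random vectors such that $\alpha_l$ is $\mathcal B_l$-measurable and $\mathbb E\|\alpha_l\|^4\lesssim e^{-l/(2r)}$. Define a vector $\zeta$ with entries in $\mathcal H$ by the entrywise identity*

$$\langle\zeta,\psi\rangle=\mathbb E_j^+\sum_l\alpha_l\psi(i_l)\qquad(\psi\in\mathcal H).$$

*Then*

$$\mathbb E\Big\|\sum_l\alpha_l\otimes\varphi(i_l)\Big\|^2\lesssim r\sigma_b^2,\qquad \|\zeta\|\le\sum_l\Big(\frac{\mathbb E_j^+\|\alpha_l\|^2}{l}\Big)^{1/2},\qquad\mathbb E\|\zeta\|^2\lesssim r.$$

*Proof.* Let $\bar\varphi_l$ be the average of $\varphi(i_1),\dots,\varphi(i_l)$. Exchangeability gives $\mathbb E[\varphi(i_l)\mid\mathcal B_l]=\bar\varphi_l$. The term $\alpha_l\otimes(\varphi(i_l)-\bar\varphi_l)$ is $\mathcal B_{l-1}$-measurable and has mean zero given $\mathcal B_l$. These terms are therefore orthogonal. Their sum has second moment at most

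$$\sum_l\mathbb E\|\alpha_l\|^2\|\varphi(i_l)\|^2\lesssim\sigma_b^2\sum_le^{-l/(4r)}\lesssim r\sigma_b^2.$$

Expanding the fourth power gives $\mathbb E\|\bar\varphi_l\|^4\le3\sigma_b^4/l^2$. By Minkowski and Cauchy–Schwarz, the $L^2$ norm of $\sum_l\alpha_l\otimes\bar\varphi_l$ is

$$\lesssim\sigma_b\sum_ll^{-1/2}e^{-l/(8r)}\lesssim\sigma_b\sqrt r .$$

This proves the first claim.

In the definition of $\zeta$, we may likewise replace $\psi(i_l)$ by $\bar\psi_l$, and $\mathbb E_j^+\bar\psi_l^2=\|\psi\|^2/l$. Cauchy–Schwarz gives the second claim for each entry, and Minkowski gives it for the vector. Taking $L^2$ norms gives the third. ∎

**Lemma 4.** *Let $F_1,\dots,F_P$ be square-integrable Hilbert-valued functions of independent variables $X_1,\dots,X_P$. Let $F_j^{j'}$ be $F_j$ with $X_{j'}$ resampled. Then*

$$\mathbb E\Big\|\sum_j(F_j-\mathbb E_jF_j)\Big\|^2\le\sum_j\mathbb E\|F_j\|^2+\sum_{j\ne j'}\mathbb E\|F_j-F_j^{j'}\|^2 .$$

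*Proof.* The maps $\Pi_j=\mathrm{Id}-\mathbb E_j$ are commuting orthogonal projections on $L^2$. For $j\ne j'$,

$$\langle\Pi_jF_j,\Pi_{j'}F_{j'}\rangle=\langle\Pi_j\Pi_{j'}F_j,\Pi_j\Pi_{j'}F_{j'}\rangle\le\tfrac12\|\Pi_{j'}F_j\|^2+\tfrac12\|\Pi_jF_{j'}\|^2.$$

Also $\|\Pi_{j'}F_j\|^2=\frac12\mathbb E\|F_j-F_j^{j'}\|^2$. Expand the square. ∎

The next lemma replaces the independence assumption of earlier work.

**Lemma 5.** *There are numbers $\beta_k\ge0$ with $\sum_k\beta_k\le8$ such that the following holds. Let $\theta_e\in[-1,1]$ be a fixed function of the thread, $\tau_e$ and $\pi_e$, and put*

$$Z=\sum_{e\text{ stores }b\text{ in }J_k}\theta_eS_{e,b}\,\varphi(i_e).$$

*Then*

$$\mathbb E\|Z\|^2\lesssim\sigma_b^2N(1+P\beta_k),\qquad \|\mathbb E[Z\mid\mathcal F_k]\|\lesssim\sigma_bP\sqrt r\quad\text{a.s.}$$

*Moreover, with $Y_e$ the cluster size,*

$$\mathbb E\sum_{e\text{ stores }b\text{ in }J_k}Y_e\|\varphi(i_e)\|^2\lesssim\sigma_b^2N.\tag{3}$$

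*Proof.* The contribution of thread $j$ is $Z_j=\sum_l\alpha_l\varphi(i_l)$, where $\alpha_l$ is $\mathcal B_l$-measurable and $|\alpha_l|\le1_{E_l}$. Let $\zeta_j\in\mathcal H$ be the corresponding element from Lemma 3. It is a function of the timelines, and its definition does not involve $\varphi$. By (2) and Lemma 3,

$$\mathbb E\|Z_j\|^2\lesssim r\sigma_b^2,\qquad\|\zeta_j\|\lesssim\sqrt r\quad\text{a.s.}$$

Since $\varphi$ is $\mathcal F_k$-measurable, $\mathbb E_j^+Z_j=\frac1n\sum_i\zeta_j(i)\varphi(i)$. Hence

$$\Big\|\sum_j\mathbb E_j^+Z_j\Big\|\le\sigma_b\Big\|\sum_j\zeta_j\Big\|.\tag{4}$$

This proves the almost sure bound.

*Fluctuations.* Replace the other timelines one at a time, as in Lemma 2(b). The vector of changes $(\alpha_l-\alpha_l^{j'})_{j'\ne j}$ is $\mathcal B_l$-measurable, and its squared norm is at most $1_{E_l}Y'$. By (2) and Lemma 2(b), it satisfies the hypothesis of Lemma 3. We use this twice.

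First resample only fresh triples, which leaves $\varphi$ unchanged. Lemma 3 gives $\sum_{j'\ne j}\mathbb E\|Z_j-Z_j^{j'}\|^2\lesssim r\sigma_b^2$. Applying Lemma 4 conditionally on $\mathcal F_k$ and averaging,

$$\mathbb E\Big\|\sum_j(Z_j-\mathbb E_j^+Z_j)\Big\|^2\lesssim N\sigma_b^2.\tag{5}$$

Next resample whole timelines. Lemma 3 gives $\sum_{j'\ne j}\mathbb E\|\zeta_j-\zeta_j^{j'}\|^2\lesssim r$. By Lemma 4 in $\mathcal H$,

$$\mathbb E\Big\|\sum_j(\zeta_j-\mathbb E_j\zeta_j)\Big\|^2\lesssim N.\tag{6}$$

*Mean.* Fix the other timelines. By (S2), the coefficient of an iteration $e$ of thread $j$ is a function of $\tau_e$, $\pi_e$ and the later triples. It is the same function for every iteration. Averaging over $\pi_e$ and the later triples gives a function $\bar\alpha(\tau_e)\in[-1,1]$ that vanishes outside $J_k^+=[t_k-W,t_{k+1}]$. The pair $(i_e,a_e)$ is independent of the starting time of $e$, so

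$$\langle\mathbb E_j\zeta_j,\psi\rangle=\int\bar\alpha(t)\,\mathbb E[\psi(i)\lambda(t-a)]\,dt.$$

As $\psi$ has mean zero, $|\mathbb E\psi(i)\lambda(t-a)|^2\le\|\psi\|^2\operatorname{Var}_a\lambda(t-a)$. Thus

$$\|\mathbb E_j\zeta_j\|^2\le2r\beta_k,\qquad\beta_k:=w\int_{J_k^+}\operatorname{Var}_a\lambda(t-a)\,dt.\tag{7}$$

Each time lies in at most two of the $J_k^+$, so $\sum_k\beta_k\le8$ by Lemma 1(c). Combining (4)–(7) gives the bound on $\mathbb E\|Z\|^2$.

Finally, by Cauchy–Schwarz, (2) and Lemma 2(a), iteration $l$ of a thread contributes $\lesssim\sigma_b^2e^{-l/(4r)}$ to (3). Sum over $l$ and the threads. ∎

### 6.3 The number of surviving stores

Let $U_{k,b}$ be the largest size of a set of stores to block $b$ in $J_k$ such that any two stores to the same buffer are more than $\delta$ apart. Put $\mu_{k,b}=\mathbb E[U_{k,b}\mid\mathcal F_k]$. We omit the subscripts in the next lemma.

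**Lemma 6.**

*(a) A union of chains, one per buffer, has at most $2U$ stores in $J_k$. The number of surviving stores in $J_k$ lies in $[U/2,2U]$.*

*(b) $\mu\ge r/2$ and $\mathbb E[U^2\mid\mathcal F_k]\lesssim N\mu$. Moreover $\Pr(\mu<N/8)\le e^{-c_1P}$ for an absolute $c_1>0$.*

*Proof.* (a) By (S3), alternate stores of a chain are more than $\delta$ apart. This gives the upper bounds.

Also by (S3), the members of a separated set have distinct surviving stores at most $\delta$ later. At most $3Q$ of these fall after $t_{k+1}$, because at most three buffers per worker receive stores in the last $\delta$ of the window. Taking one thread per worker shows that $U\ge Q(H/W-2)\ge8Q$. So at least $U-3Q\ge U/2$ stores survive.

(b) Let $n_j$ count the stores of thread $j$ to the block in $J_k$. Wald's identity gives $\mathbb E[n_j\mid\mathcal F_k]\ge(H-2W)/w\ge r/2$, and (2) gives $\mathbb E[n_j^2\mid\mathcal F_k]\lesssim r^2$. Since $U\ge n_j$, we have $\mu\ge r/2$.

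Let $U^{-j}$ be $U$ computed without thread $j$, so that $U^{-j}\le U\le U^{-j}+n_j$. Conditional independence gives

$$\mathbb E[U^2\mid\mathcal F_k]\le\sum_j\mathbb E[n_j(U^{-j}+n_j)\mid\mathcal F_k]\lesssim Pr\mu+Pr^2\lesssim N\mu.$$

The stores that are alone in their clusters form a separated set. By Lemma 2(a), $\mathbb E\mu\ge N/4$. Now $\mu$ is a function of $P$ independent histories, and changing one of them changes $\mu$ by at most $Cr$. The bounded differences inequality (McDiarmid, 1989) gives $\Pr(\mu<\mathbb E\mu-x)\le\exp(-2x^2/(PC^2r^2))$. Take $x=N/8$. ∎

### 6.4 Proof of Theorem 1

Let $K=\lceil t_*/H\rceil$, so that $T\le KN\le2T$. Sums over $k$ run from $0$ to $K-1$. For a store of iteration $e$ to block $b$ in $J_k$, write

$$[g_e]_b=[\nabla f(z_k)]_b+\varphi_{k,b}(i_e)+[\varepsilon_{e,k}]_b.\tag{8}$$

Here $\varepsilon_{e,k}$ is $\nabla f_{i_e}(\hat u_e)-\nabla f_{i_e}(z_k)$, restricted to the blocks that $e$ stores in $J_k$. We call the three terms the *gradient*, *noise* and *error* parts. Put

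$$\mathcal G=\sum_{k,b}\mathbb E\,\mu_{k,b}\|[\nabla f(z_k)]_b\|^2,\qquad\mathcal N=\sigma^2N(K+P).$$

Summed over $k$ and $b$, both second-moment bounds of Lemma 5 are $\lesssim\mathcal N$. All expectations below are finite, because $n$ is finite and the number of updates is bounded.

**Step 1: read errors.** Cut each epoch into half-open *cells* with lengths in $[W,2W]$. Keep the cells $I$ whose left endpoint $s_I$ is less than $t_K$. For a cell of worker $q$ with $s_I\in[t_k,t_{k+1})$, define

$$R_I=\max_{k'\in\{k,k+1\}}\|u^q(s_I)-z_{k'}\|,\qquad \Omega_I^2=\sum_{c=1}^d\ \sup_{t\in I,\ t\le t_K}|u^q_c(t)-u^q_c(s_I)|^2.$$

The variable $R_I$ is $\mathcal A_{s_I}$-measurable. Put $\nu=pW/w$ and $D=p\kappa\ge\nu$, and let

$$\mathcal R=\sum_I\mathbb ER_I^2,\qquad\mathcal O=\sum_I\mathbb E\Omega_I^2,\qquad\mathcal E=L^2\frac N\nu\,(\nu^2\mathcal R+D^2\mathcal O).$$

An iteration reads from at most two cells. If it reads from $I$, then $\tau_e\in[s_I,s_I+3W]$, and its stores lie in the two windows $k'$ used in $R_I$. Hence

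$$\|\varepsilon_{e,k}\|\le L\sum_{I\text{ read by }e}(R_I+\Omega_I).\tag{9}$$

The number $\nu_I$ of the worker's iterations with $\tau_e\in[s_I,s_I+3W]$ is at most $4D$. By Lemma 1(b), $\mathbb E[\nu_I^2\mid\mathcal A_{s_I}]\lesssim\nu^2$. We use the conditional bound with $R_I$ and the deterministic bound with $\Omega_I$. Each window involves $\lesssim QH/W=N/\nu$ cells, so Cauchy–Schwarz gives

$$\sum_k\mathbb E\Big(\sum_e\|\varepsilon_{e,k}\|\Big)^2\lesssim\mathcal E,\qquad\sum_{k}\mathbb E\sum_e\|\varepsilon_{e,k}\|^2\lesssim L^2(\nu\mathcal R+D\mathcal O)\le\frac{\mathcal E}N.\tag{10}$$

**Step 2: the bound on $\mathcal R$.** The vector $u^q(s_I)$ contains every surviving store made by time $s_I-H$. This follows from Assumption 5 and (1), or from (S1) for Hogwild!. So $u^q(s_I)-z_{k'}$ is $-\eta$ times a sum over stores in three consecutive windows, and these stores lie on one chain per buffer. Split this sum by (8).

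- Lemma 6 bounds the gradient part.
- By (S1), the noise part is a sum covered by Lemma 5, up to one cluster per block. Here $\theta_e$ indicates that the store lies in $(t_{k'-2},s_I]$ and goes to the current buffer or to one included in its pull.
- The exceptional cluster is controlled by (3), since a sum over part of a cluster has squared norm at most $\sum_eY_e\|\varphi(i_e)\|^2$.
- The error part is controlled by (10).

Each window is used by $\lesssim N/\nu$ cells. Therefore

$$\mathcal R\lesssim\frac N\nu\,\eta^2\,(N\mathcal G+\mathcal N+\mathcal E).\tag{11}$$

The same argument applies to $d_k=y(t_{k+1})-y(t_k)$, with each window used once:

$$\sum_k\mathbb E\|d_k\|^2\lesssim\eta^2(N\mathcal G+\mathcal N+\mathcal E).\tag{12}$$

**Step 3: the bound on $\mathcal O$.** For $t\in I$ with $t\le t_K$, the chains at $t$ and at $s_I$ differ only within $I^+=[s_I-W,s_I+2W]\cap(0,t_K]$. Again we split by (8).

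*Gradient part.* Let $U_{k,b,I}$ be $U_{k,b}$ restricted to $I^+$ and to the buffer of $I$. Each chain has at most $\min\{4D,2U_{k,b,I}\}$ stores in $I^+\cap J_k$. The square of this number is at most $8DU_{k,b,I}$. The intervals $I^+$ of every fifth cell of a worker are more than $\delta$ apart, so $\sum_IU_{k,b,I}\le5U_{k,b}$. The total contribution to $\mathcal O$ is $\lesssim\eta^2D\mathcal G$.

*Error part.* At most $5D$ iterations of the worker store in $I^+$, and they read from a bounded number of neighbouring cells. By (9), the total contribution is $\lesssim\eta^2L^2D^2(\mathcal R+\mathcal O)$.

*Noise part.* Bisect each cell repeatedly until the pieces have length at most $h$. This takes $\Lambda\lesssim\log(2p\kappa)$ levels. Let $t'\le t$ be the last grid point up to $t$. By (S1), the difference between the two chains is the set of surviving stores to the buffer in $(s_I,t']$, up to three clusters. These are the clusters unfinished at $s_I$ and at $t$, and the cluster containing the stores in $(t',t]$. By (3), they contribute $\lesssim\eta^2\mathcal N$ in total.

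The interval $(s_I,t']$ is a union of at most $\Lambda$ dyadic pieces. Let $Z(I')$ be the surviving noise stored to the buffer during the piece $I'$, up to time $t_K$. Cauchy–Schwarz in each coordinate bounds the remaining contribution to $\Omega_I^2$ by a constant times

$$\eta^2\Lambda\sum_{I'\subseteq I}\|Z(I')\|^2.$$

Fix a level, and give its pieces, over all cells, independent random signs. Apply Lemma 5 with $\theta_e$ equal to the sign of the piece containing the store, and with $\theta_e=0$ if the store goes to a different buffer. Each piece meets at most two windows. Averaging over the signs therefore gives $\sum_{I'}\mathbb E\|Z(I')\|^2\lesssim\mathcal N$ on that level. Altogether,

$$\mathcal O\lesssim\eta^2\big(D\mathcal G+\Lambda^2\mathcal N+L^2D^2(\mathcal R+\mathcal O)\big).\tag{13}$$

**Step 4: closing the estimates.** By (1), $\Lambda^2D^2/\nu\le\Lambda^2p\kappa^2\lesssim N$. In particular $D\lesssim N$ and $D^4/(\nu N)\lesssim\nu N$. Also $L^2\nu N(\mathcal R+\mathcal O)\le\mathcal E$. Substituting (11) and (13) into the definition of $\mathcal E$, and using $L\eta N=\gamma$, gives

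$$\mathcal E\lesssim\gamma^2(N\mathcal G+\mathcal N+\mathcal E).$$

For small enough $\gamma$ it follows that

$$\mathcal E\lesssim\gamma^2(N\mathcal G+\mathcal N).\tag{14}$$

**Step 5: descent.** We have $y(t_k)-z_k=d_{k-1}+d_{k-2}$. Smoothness therefore gives

$$-\Delta\le\sum_k\mathbb E\langle\nabla f(z_k),d_k\rangle+\frac{5L}2\sum_k\mathbb E\|d_k\|^2.\tag{15}$$

Split $d_k$ in the first sum by (8). By Lemma 6(a), the gradient part contributes at most $-\eta\mathcal G/2$. For the error part, apply $xy\le x^2/16+4y^2$ to each surviving store. By Lemma 6(a) and (10), it contributes at most $\eta\mathcal G/8+C\eta\mathcal E/N$.

Let $Z_{k,b}$ be the sum in Lemma 5 with $\theta=1$. Conditioning on $\mathcal F_k$, the noise part contributes at most

$$\frac{\eta\mathcal G}8+2\eta\sum_{k,b}\mathbb E\frac{\|\mathbb E[Z_{k,b}\mid\mathcal F_k]\|^2}{\mu_{k,b}}.$$

On the event $\mu_{k,b}\ge N/8$, use the second-moment bound of Lemma 5. On its complement, use the almost sure bound and Lemma 6(b). The last sum is then

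$$\lesssim\mathcal N/N+K\sigma^2P^2e^{-c_1P}\lesssim\mathcal N/N.$$

Inserting these bounds, (12) and (14) into (15), with $\gamma\le1$, gives

$$\eta\mathcal G/4\le\Delta+C\gamma\eta\mathcal G+C\eta\mathcal N/N.$$

For small enough $\gamma$,

$$\mathcal G\lesssim\Delta/\eta+\sigma^2(K+P).\tag{16}$$

**Step 6: the output.** Lemma 6(b) and a union bound give $\mathbb E\max_b(N/\mu_{k,b})\lesssim\chi$. By Cauchy–Schwarz,

$$\Big(\frac1K\sum_k\mathbb E\|\nabla f(z_k)\|\Big)^2\lesssim\frac{\chi\,\mathcal G}{KN}.$$

The output lies in any given window with probability at most $2/K$, and in any given cell with probability at most $2W/(Qt_*)=2\nu/T$. If $k$ denotes its window, then

$$L^2\,\mathbb E\|\bar u-z_k\|^2\lesssim\frac{L^2\nu}T(\mathcal R+\mathcal O)\le\frac{\mathcal E}{NT}.$$

Together with (14) and (16), this yields

$$\big(\mathbb E\|\nabla f(\bar u)\|\big)^2\lesssim\chi\Big(\frac\Delta{\eta T}+\frac{\sigma^2(K+P)}T\Big).$$

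Finally, $K/T\le2/N=2L\eta/\gamma$. ∎

### 6.5 Proof of Corollary 1

Take $\eta=\gamma/(LN)$ with

$$N=\min\Big\{T,\ \max\big\{10D_*,\ \sigma\sqrt{T/(L\Delta)}\big\}\Big\}.$$

Then $L\Delta N/T\le10L\Delta D_*/T+\sigma\sqrt{L\Delta/T}$ and $\sigma^2/N\le\sigma^2/T+\sigma\sqrt{L\Delta/T}$. Apply Theorem 1. ∎

### 6.6 Proof of Theorem 2

In case (b), call each period of length $3$ a round, and condition on the initial waits. In both cases, let $M_k$ be the number of surviving stores in round $k$, and let $\Psi_k$ be the sum of their values $\psi(i)$. The pairs $(M_k,\Psi_k)$ are bounded and i.i.d., and each is independent of $v_k$.

The gradients are bounded, so every value read in round $k$ is within $O(\eta)$ of $v_k$. Hence

$$v_{k+1}=v_k-\rho\eta\big(M_kf'(v_k)+\Psi_k+O(\eta)\big),$$

where the constant depends only on $B$. This is SGD with bias $O(\eta)$ on the function $F(v)=\mathbb EM_0\,f(v)+\mathbb E\Psi_0\,v$. The function $F$ is smooth, and it is bounded below because $|\Psi_0|\le\frac23M_0$. Summing the descent inequality gives

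$$\frac1K\sum_{k<K}\mathbb EF'(v_k)^2=O\Big(\frac1{\rho\eta K}+\eta\Big).$$

The claim follows with $g_*=-\mathbb E\Psi_0/\mathbb EM_0$, once we show that $\mathbb E\Psi_0\ne0$.

A store is lost exactly when the other thread stores within the next $\delta$. The sum of $\psi$ over all samples of a round has mean zero, so $\mathbb E\Psi_0$ is minus the expected sum over the lost samples. For independent pairs $(i,a)$ and $(i',a')$,

$$\mathbb E\big[\psi(i)1_{\{a=a'\}}\big]=-\tfrac13\cdot\tfrac49+\tfrac23\cdot\tfrac19=-\tfrac2{27}.$$

In case (b), the earlier thread loses its store exactly when $a=a'$, and the later thread never loses its store. Thus $\mathbb E\Psi_0=2/27$.

In case (a), let $\lambda_B$ be the intensity of the $B$ starting times of a thread within a round. It does not depend on $\delta$. Its autocorrelation $A(x)=\int\lambda_B(t)\lambda_B(t+x)\,dt$ is even and continuous. Counting colliding pairs gives

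$$\mathbb E\Psi_0=-2\,\mathbb E\Big[\psi(i)\int_0^\delta A(x+a-a')\,dx\Big].$$

Since $|a-a'|\in\{0,1\}$ and $\mathbb E\psi(i)=0$,

$$\lim_{\delta\to0}\frac{\mathbb E\Psi_0}\delta=\frac4{27}\big(A(0)-A(1)\big)=\frac2{27}\int\big(\lambda_B(t)-\lambda_B(t+1)\big)^2dt.$$

The integral is positive, because a non-zero function of compact support cannot be periodic. Hence $\mathbb E\Psi_0>0$ for all sufficiently small $\delta$. ∎
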